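# On tuning $L_1$-norm classifiers by misclassification error: a cube-root law for variable selection

Claude

*Autonomous unpublished manuscript*

**Summary**

An $L_1$-penalized classifier is meant to classify and select variables in one step, and its penalty is commonly chosen by counting errors on held-out data. Regression theory suggests that such tuning cannot select variables consistently. This article shows that in classification it can, and determines when. We consider the $L_1$-norm multi-class support vector machine, and convex Lipschitz losses generally, in regular problems where the loss targets the best linear rule. There is a fixed set of relevant variables, there are $p$ independent redundant ones, and the training and validation samples have size of order $n$. Selection is exact with probability tending to one if and only if $p=o(n^{1/3})$. For larger $p$, up to $\exp(n^{c})$, it is exact with a limiting probability strictly between zero and one, and otherwise at least of the order of $n^{1/3}\log(p/n^{1/3})$ redundant variables enter. For two equally likely normal classes, this probability is a universal constant. For $K$-fold cross-validation there is a second transition at $p=n^{K/3}$, beyond which consistency returns.

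Key words: Cross-validation, Cube-root asymptotics, High dimension, Margin classification, Solution path, Variable selection.

## 1. Introduction

Wang and Shen (2007) introduced the $L_1$-norm multi-class support vector machine (L1MSVM) to carry out classification and variable selection together. They bounded its generalization error when the number of variables is nearly exponential in the sample size. Their theory takes the tuning parameter as given, and does not say which variables are selected. In their experiments they tuned by test error or by five-fold cross-validation, and were surprised to find that almost exactly the right variables survived in simulation. This raises a basic question about their programme: does a classifier that is tuned only to classify well also select the right variables?

Existing theory points to a negative answer. In linear regression, cross-validation with a fixed splitting ratio retains redundant variables with positive limiting probability (Shao 1993; Zhang 1993). The Lasso tuned for prediction is inconsistent for selection (Leng, Lin and Wahba 2006; Meinshausen and Bühlmann 2006), although it has nearly optimal rates when cross-validated (Chetverikov, Liao and Chernozhukov 2021). For support vector machines, Peng, Wang and Wu (2016) bounded the estimation error under the $L_1$ penalty at a theoretically chosen level. Consistent selection has been obtained with nonconvex penalties and with information criteria (Zhang, Wu, Wang and Li 2016a, b). We know of no result that describes the variables selected when tuning is by misclassification error.

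We obtain such a description, and it differs from the regression theory in three ways.

First, tuning by error counts can be consistent for selection, with no correction and an ordinary splitting ratio. With $n$ training observations, $N$ validation observations and $p$ redundant variables, consistency holds exactly when $p=o(nN^{-2/3})$. A larger validation sample thus narrows the range of consistency, which reverses the prescription of Shao (1993).

Second, above this threshold the probability of exact selection does not tend to zero. It tends to a constant that is free of $p$ and $N$, and in the remaining cases polynomially many redundant variables enter. For two equally likely normal classes the constant is also free of the loss, the signal strength and the number of relevant variables.

Third, the tuned classifier has excess error of exact order $N^{-2/3}$, although the solution path contains a classifier with excess error of order $n^{-1}$, up to logarithms.

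The mechanism is the roughness of error counts. A validation sample cannot rank classifiers that lie within distance $N^{-1/3}$ of the best one (Kim and Pollard 1990). Hall and Kang (2005) met a related instability in choosing bandwidths for kernel classifiers. On this scale the solution path has two branches. Large penalties give a straight branch that contains no redundant variable. Small penalties give a curved branch, made of redundant variables, whose extent is of order $(p/n)^{1/2}$. We identify both branches and the limit of the validation error along them. Selection is exact when the straight branch carries the minimum.

Our approximation of the path builds on the convexity argument of Hjort and Pollard (1993) and the dual certificate of Wainwright (2009). Related expansions appear in Knight and Fu (2000), Koo, Lee, Kim and Park (2008), and Bellec and Kuchibhotla (2019). Here the expansion must hold along the path, for a nonsmooth loss, at penalties below the noise level.

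Section 2 describes the classifiers and their tuning. Section 3 presents the theory and an example. Section 4 discusses the scope of the results, and Section 5 contains the proofs.

## 2. Methodology

The label $Y$ takes values in $\{1,\dots,k\}$. The input $X=(U,Z)$ consists of relevant variables $U\in\mathbb R^q$ and redundant variables $Z\in\mathbb R^p$, and the method is not told which are which. Let $H=\{t\in\mathbb R^k:\sum_ct_c=0\}$. A linear decision function is
$$f_{\theta,v}(X)=b+WU+vZ,\qquad \theta=(b,W),$$
where $b$, the columns of $W$, and the columns $v_1,\dots,v_p$ of $v$ lie in $H$. It predicts the class with the largest coordinate, with ties broken by a fixed rule. Let $l_{\theta,v}$ be the indicator of a misclassification. We omit $v$ when it is zero. The Euclidean and entrywise $L_1$ norms are $|\cdot|$ and $\|\cdot\|_1$.

### 2.1 $L_1$-norm classifiers

Let $V(\cdot,c)\ge0$ be convex and Lipschitz on $H$ for each class $c$. Given $n$ independent observations, let $(\hat\theta_\lambda,\hat v_\lambda)$ minimize
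$$n^{-1}\sum_{i=1}^nV(f_{\theta,v}(X_i),Y_i)+\lambda(\|W\|_1+\|v\|_1).\tag{1}$$
If there are several minimizers, take any one for which $v$ has at most $nk$ nonzero columns. Carathéodory's theorem provides one. The hinge losses of Weston and Watkins (1999) and of Lee, Lin and Wahba (2004),
$$V(t,c)=\sum_{c'\ne c}[1-t_c+t_{c'}]_+\qquad\text{and}\qquad V(t,c)=\sum_{c'\ne c}[1+t_{c'}]_+,\tag{2}$$
give versions of L1MSVM. The deviance $V(t,c)=\log\sum_{c'}e^{t_{c'}}-t_c$ gives $L_1$-penalized logistic regression.

### 2.2 Tuning

The path is searched on the fine grid $\Lambda=\{1/n,2/n,\dots\}\cap(0,\bar\lambda]$, where $\bar\lambda$ is fixed.

In *validation tuning*, $\hat\lambda$ is any point of $\Lambda$ that minimizes the number of errors on an independent sample of size $N$.

In *$K$-fold cross-validation*, the sample is split into $K$ equal folds, and each fold is classified by the solution of (1) on the other folds. Then $\hat\lambda$ minimizes the total number of errors, and (1) is solved on the whole sample at $\hat\lambda$.

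In both cases, $\hat m$ denotes the number of nonzero columns of $\hat v_{\hat\lambda}$. Selection is *exact* if $\hat m=0$ and every column of $\hat W_{\hat\lambda}$ is nonzero.

## 3. Statistical learning theory

### 3.1 Framework

The distribution of $(U,Y)$ is fixed, and $U$ is sub-Gaussian. As in the example and simulations of Wang and Shen (2007), the coordinates of $Z$ are i.i.d. and independent of $(U,Y)$. Their common distribution is fixed and sub-Gaussian, with mean zero and variance one. Throughout, $p=p_n\geq 1$ satisfies $\log p\le n^{c_0}$, where $c_0>0$ is a sufficiently small absolute constant. The letters $c,C$ also denote positive constants that do not depend on $n$ or $p$.

We identify $t\in H$ with the parameter $(t,0)$ that has only an intercept. Thus $(\theta,v)$ acts like the random parameter $\theta+vZ$. Let $R(\theta)=EV(f_\theta(X),Y)$.

**Assumption A:** The risk $R$ has a minimizer $\theta^*=(b^*,W^*)$, no column of $W^*$ is zero, and
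$$R(\theta^*+\vartheta)=R(\theta^*)+\tfrac12\langle\vartheta,J\vartheta\rangle+O(|\vartheta|^3)$$
with $J$ positive definite. Write $f^*=f_{\theta^*}$. Let $\omega(\epsilon)$ be the diameter of the set of subgradients of $V(\cdot,Y)$ at points within distance $\epsilon$ of $f^*(X)$. Then $E\omega(\epsilon)\le C\epsilon$. Finally, with $\psi=-\nabla V(f^*(X),Y)\in H$, the matrix $S=E\psi\psi^T$ is positive definite on $H$.

Define the excess error $e(\theta,v)=El_{\theta,v}-El_{\theta^*}$.

**Assumption B:** For a quadratic form $Q$,
$$e(\theta^*+\vartheta)=Q(\vartheta)+O(|\vartheta|^3),\qquad e(\theta)\ge c\,\Big|\frac{\theta}{|\theta|}-\frac{\theta^*}{|\theta^*|}\Big|^2\ \text{ for all }\theta,\tag{3}$$
where $0/0=0$. Near $\theta^*$ we have $E|l_\theta-l_{\theta'}|\le C|\theta-\theta'|$. Moreover,
$$\lim_{t\downarrow0}t^{-1}E|l_{\theta^*+t\vartheta}-l_{\theta^*+t\vartheta'}|=D(\vartheta-\vartheta'),\tag{4}$$
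where $D$ is a seminorm that vanishes only on the multiples of $\theta^*$.

Let $\mathrm{pen}(\vartheta)$ be the directional derivative of $\|W\|_1$ at $\theta^*$ in the direction $\vartheta$. The population path leaves $\theta^*$ with velocity
$$\dot\theta=\arg\min_\vartheta\{\tfrac12\langle\vartheta,J\vartheta\rangle+\mathrm{pen}(\vartheta)\}.$$

**Assumption C:** The vector $\dot\theta$ is not a multiple of $\theta^*$. For $0<\lambda\le\bar\lambda$, no minimizer of $R(\theta)+\lambda\|W\|_1$ is a multiple of $\theta^*$.

Assumption A is a curvature condition that allows kinks in the loss. Assumption B says that the loss targets the best linear rule, and adds the usual conditions for cube-root asymptotics. Assumption C says that shrinkage moves the decision boundary. Its second part follows from its first when $\bar\lambda$ is small enough. All three assumptions are in force in Sections 3.2–3.4, and they are verified in an example in Section 3.5.

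### 3.2 Preliminary result: The solution path

Let $A$ be the intercept block of $J$, regarded as a positive definite operator on $H$. Let $\mathcal D=\{(\mathbf 1_a-\mathbf 1_b)/2:a<b\}$, where $\mathbf 1_a$ is a coordinate vector. The norm dual to $\|\cdot\|_1$ on $H$ is $|t|_*=\max_{d\in\mathcal D}|d^Tt|$. Define the scores of the redundant variables, and their exceedance counts, by
$$\xi_j=n^{-1}\sum_{i=1}^n\psi_iZ_{ij},\qquad m(\lambda)=\#\{j:|\xi_j|_*>\lambda\}.$$
Let $\tilde v_\lambda$ be the matrix with columns
$$\tilde v_{\lambda,j}=\arg\min_{t\in H}\{\tfrac12t^TAt-\xi_j^Tt+\lambda\|t\|_1\}.$$

Put $L=\log(np)$, $\Delta=(nL)^{-1/2}$ and $\lambda_0=C_0(L/n)^{1/2}$, with $C_0$ a large constant. We write $x\lesssim y$ if $x\le CL^{C'}y$ for an absolute exponent $C'$. The constant $c_0$ is chosen so that every such factor below is $o(n^{1/100})$. Call $\lambda$ *near* if $\lambda+|\tilde v_\lambda|\le n^{-3/10}$, and *far* otherwise.

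**Theorem 1** *With probability tending to one, the following hold for all $\lambda\in\Lambda$.*

*(i) If $m(\lambda-\Delta)=0$, and in particular if $\lambda\ge\lambda_0$, then $\hat v_\lambda=0$.*

*(ii) If $\lambda$ is near, then*
$$|\hat\theta_\lambda-\theta^*-\lambda\dot\theta|+|\hat v_\lambda-\tilde v_\lambda|\lesssim n^{-1/40}(\lambda+|\tilde v_\lambda|)+n^{-1/2}.$$

*(iii) If $\lambda$ is far, then $e(\hat\theta_\lambda,\hat v_\lambda)\gtrsim n^{-3/5}$.*

### 3.3 Main result I: Validation tuning

We first describe the limit. Let $\sigma^2=\max_{d\in\mathcal D}d^TSd$, let $\mathcal D^*$ be the set of maximizers, and put
$$\Xi=\frac{\sum_{d\in\mathcal D^*}(d^TAd)^{-2}dd^T}{\sum_{d\in\mathcal D^*}(d^TAd)^{-1}}.$$
Let $\zeta(x)$, $x<0$, be a centered Gaussian process in $H$ with
$$E\zeta(x)\zeta(x')^T=\min(|x|,|x'|)\big(1+\tfrac12|\log(x/x')|\big)\,\Xi.\tag{5}$$
The two branches of the path are represented by $\Gamma(x)=\sqrt x\,\dot\theta$ for $x\ge0$ and $\Gamma(x)=\zeta(x)$ for $x<0$. Define
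$$M(x)=EQ(\Gamma(x))+G(x),\qquad E\{G(x)-G(x')\}^2=ED(\Gamma(x)-\Gamma(x')),\tag{6}$$
where $G$ is a continuous centered Gaussian process with $G(0)=0$. Section 5 shows that $G$ exists and that $M$ has a unique minimizer $T$ almost surely. Put $\pi=P(T>0)$.

**Theorem 2** *Suppose that $\hat\lambda$ is chosen by validation, with $cn\le N\le n^{7/5}$, and let $\nu=nN^{-2/3}$.*

*(i) The probability of exact selection tends to one if and only if $p/\nu\to0$.*

*(ii) If $p/\nu\to\infty$, the probability of exact selection tends to $\pi$, and $0<\pi<1$. Moreover, for every sequence $\epsilon_n\to0$,*
$$P\{0<\hat m<\epsilon_n\nu\log(p/\nu)\}\to0.$$

*(iii) In all cases, $N^{2/3}e(\hat\theta_{\hat\lambda},\hat v_{\hat\lambda})$ is bounded away from zero and infinity in probability. In contrast, $\min_{\lambda\in\Lambda}e(\hat\theta_\lambda,\hat v_\lambda)\lesssim n^{-1}$ with probability tending to one.*

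Note that $\pi$ does not depend on $p$, on $N$, or on the distribution of the redundant variables. The next result shows that a small tolerance restores consistency.

**Corollary 1** *In the setting of Theorem 2, choose instead the largest $\lambda\in\Lambda$ whose validation error rate is within $\kappa_n$ of the minimum. If $\kappa_n\to0$ and $N^{2/3}\kappa_n\to\infty$ in probability, then selection is exact with probability tending to one, whatever the size of $p/\nu$.*

This covers the one-standard-error rule of Breiman, Friedman, Olshen and Stone (1984), whose tolerance is of order $N^{-1/2}$.

### 3.4 Main result II: Cross-validation

**Theorem 3** *Suppose that $\hat\lambda$ is chosen by $K$-fold cross-validation, with $K\ge2$ fixed.*

*(i) If $p=o(n^{1/3})$, the probability of exact selection tends to one.*

*(ii) If $\log p/\log n\to\gamma\in(1/3,K/3)$, it tends to $\pi$. For every $\epsilon>0$, with probability tending to one, either selection is exact or $\hat m\ge n^{\kappa-\epsilon}$, where $\kappa=(K/3-\gamma)/(K-1)$.*

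*(iii) If $\log p/\log n\to\gamma\in(K/3,\infty]$, it tends to one.*

The second transition comes from the final fit. The penalty in (1) is on the scale of the average loss, and it is carried over to a larger sample, in which the scores $\xi_j$ are less variable.

### 3.5 An illustrative example

Suppose that $U$ given $Y=c$ is $N(\mu_c,\Sigma)$, with $\Sigma$ nonsingular and with affinely independent means. Suppose also that all classes have positive probability and that the Bayes rule uses every coordinate of $U$.

**Proposition 1** *Assumptions A and B hold in each of the following cases.*

*(a) $V$ is the deviance.*

*(b) $V$ is either hinge loss in (2), the classes are equally likely, and all Mahalanobis distances between means are equal.*

*For two equally likely classes, in either case, Assumption C holds for small $\bar\lambda$ unless all coordinates of $\mu_1-\mu_2$ have the same absolute value.*

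For two classes the limit can be written without reference to the model. Define
$$\chi_0(t,t')=\begin{cases}tt',&t,t'\ge0,\\ \min(t^2,t'^2)\,(1+|\log(t/t')|),&t,t'<0,\\ 0,&\text{otherwise.}\end{cases}$$
Let $G_0$ be a continuous centered Gaussian process with $G_0(0)=0$ and
$$E\{G_0(t)-G_0(t')\}^2=\{t^2+t'^2-2\chi_0(t,t')\}^{1/2}.$$
Let $\pi_0$ be the probability that $t^2+G_0(t)$ attains its minimum at a positive $t$.

**Corollary 2** *Consider two equally likely normal classes, with the hinge loss or the deviance, and suppose that Assumption C holds. Then $\pi=\pi_0$, whatever the values of $q$, $\mu_1$, $\mu_2$ and $\Sigma$. Moreover, $0<\pi_0\le1/2$.*

## 4. Summary

Tuning by misclassification error has a selection theory of its own. With an ordinary split, it is consistent below $p=n^{1/3}$. Above that threshold, validation selects either exactly the relevant variables or a large number of redundant ones, so an average number of selected variables can conceal two quite different outcomes.

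The results have limits. They require independent redundant variables and $\log p\le n^{c_0}$, rather than $\log p=o(n)$. They bound $\hat m$ only from below, and we have not evaluated $\pi_0$. For hinge losses with three or more classes, Assumption B is a real restriction. The simulation in Table 1 of Wang and Shen (2007), which prompted the question, uses a tuning sample far larger than $n^{7/5}$ and is not itself covered.

## 5. Appendix: technical proofs

Theorem 1 rests on the bounds in Lemma 1. Lemma 2 identifies the limit of the path, and Lemma 3 treats the process $M$. Together they give Theorem 4, from which the main results follow. The lemmas and the results of Section 3.5 are proved last.

Let $P_n$ denote the training average, and $P$ the expectation over a new observation. For $h=(\vartheta,v)$, define
$$g_h=V(f^*+f_h,Y)-V(f^*,Y)+\psi^Tf_h\ge0.$$
Define $\xi_0$ by $\langle\xi_0,\vartheta\rangle=P_n\psi^Tf_\vartheta$. It has mean zero because $\theta^*$ minimizes $R$. With $\vartheta=(b,W)$, criterion (1) at $(\theta^*+\vartheta,v)$, minus its value at $(\theta^*,0)$, is
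$$\Psi_\lambda(h)=P_ng_h-\langle\xi_0,\vartheta\rangle-\sum_{j\ge1}\xi_j^Tv_j+\lambda(\|W^*+W\|_1-\|W^*\|_1+\|v\|_1).$$
Its minimizer is $\hat h_\lambda=(\hat\vartheta_\lambda,\hat v_\lambda)$, where $\hat\vartheta_\lambda=\hat\theta_\lambda-\theta^*$.

Put $|v|_A^2=\sum_jv_j^TAv_j$ and $\bar Q(h)=EQ(\vartheta+vZ)$. The cubic remainder bounds in Assumptions A and B hold for all $\vartheta$, since $R$ is Lipschitz and $e$ is bounded. Conditioning on $Z$ therefore gives
$$Pg_h=\tfrac12\langle\vartheta,J\vartheta\rangle+\tfrac12|v|_A^2+O(|h|^3),\qquad e(\theta^*+\vartheta,v)=\bar Q(h)+O(|h|^3).\tag{7}$$

The column $t=\tilde v_{\lambda,j}$ is characterized by $|\xi_j-At|_*\le\lambda$ and $t^T(\xi_j-At)=\lambda\|t\|_1$. It follows that $t$ is a Lipschitz function of $(\xi_j,\lambda)$, and that
$$c[|\xi_j|_*-\lambda]_+\le|\tilde v_{\lambda,j}|\le C[|\xi_j|_*-\lambda]_+.\tag{8}$$
If $t'$ is the corresponding column at $\lambda'\ge\lambda$, the same conditions give $(t-t')^TAt'\ge(\lambda'-\lambda)\|t'\|_1\ge0$. Hence
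$$|\tilde v_\lambda-\tilde v_{\lambda'}|_A^2\le|\tilde v_\lambda|_A^2-|\tilde v_{\lambda'}|_A^2.\tag{9}$$

Given all the $(U_i,Y_i)$, the scores $\xi_1,\dots,\xi_p$ are i.i.d. Each is a sum of independent sub-Gaussian terms with bounded weights, and $P_n\psi\psi^T=S+O_P(n^{-1/2})$. Let $\bar\Phi$ be the standard normal tail. By Cramér's theorem (Petrov 1975, Chapter VIII), the tail of such a standardized sum at $z$ is $(1+o(1))\bar\Phi(z)$ for $0\le z=o(n^{1/6})$. Thus, for each fixed nonzero $t\in H$ and uniformly in $0\le z\le2\lambda_0$,
$$P\{t^T\xi_j>z\mid (U_i,Y_i)_{i\le n}\}=(1+o_P(1))\,\bar\Phi\big(z\sqrt{n/t^TSt}\big).\tag{10}$$

**Lemma 1** *With probability tending to one, the following hold.*

*(a) $|\xi_0|\le\lambda_0$, $m(\lambda_0/2)=0$, and $m(\lambda-\Delta)\le C\{m(\lambda+\Delta)+L\}$ for all $\lambda\in\Lambda$.*

*(b) $\max_i\|X_i\|_\infty\le L$. For every $m\ge1$, each submatrix of $(Z_{ij})$ with at most $m$ rows and $m$ columns has operator norm at most $C\sqrt{mL}$.*

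*(c) $P_n\omega(\epsilon)\lesssim\epsilon$ for all $\epsilon\ge1/n$.*

*(d) $\sup_{\|h\|_1\le B}|(P_n-P)g_h|\lesssim n^{-1/2}B^{3/2}$ for all $B\in[n^{-1/2},L]$.*

**Proof of Theorem 1:** Work on the event of Lemma 1, and write $V_\theta=V(f_\theta,Y)$. By (a) and (d), on any fixed bounded set of $\vartheta$,
$$|(P_n-P)(V_{\theta^*+\vartheta}-V_{\theta^*})|\lesssim n^{-1/2}(|\vartheta|+n^{-1/2}).\tag{11}$$
Assumption A and convexity then give, for an absolute constant $C'$,
$$P_n(V_{\theta^*+\vartheta}-V_{\theta^*})\ge c\min(|\vartheta|^2,|\vartheta|)\quad\text{if }|\vartheta|\ge L^{C'}n^{-1/2}.\tag{12}$$
In particular, (1) has minimizers.

*(i)* Let $\theta^o$ minimize (1) subject to $v=0$. Choose negative subgradients $\psi_i^o$ of the loss at $f_{\theta^o}(X_i)$ that satisfy the optimality conditions for this restricted problem. These choices can be made from the $(U_i,Y_i)$ alone. Put $\xi_j^o=n^{-1}\sum_i\psi_i^oZ_{ij}$. A conditional sub-Gaussian bound and a union bound show that, with probability tending to one, for all $j$ and all $\lambda\in\Lambda$,
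$$|\xi_j^o|_*<\lambda_0,\qquad|\xi_j^o-\xi_j|_*\le C\big(n^{-1}L\,P_n|\psi^o-\psi|^2\big)^{1/2}.$$
If $\lambda<\lambda_0$, then (12) gives $|\theta^o-\theta^*|\lesssim n^{-1/2}$. By (b) and (c), $P_n|\psi^o-\psi|^2\lesssim n^{-1/2}$, and so $|\xi_j^o-\xi_j|_*<\Delta$. Consequently, $\max_j|\xi_j^o|_*<\lambda$ whenever $m(\lambda-\Delta)=0$. The subgradient inequality gives
$$\Psi_\lambda(\vartheta,v)\ge\Psi_\lambda(\theta^o-\theta^*,0)+\sum_j(\lambda-|\xi_j^o|_*)\|v_j\|_1,$$
so every minimizer has $v=0$.

*(ii)* Put $\rho=\lambda+|\tilde v_\lambda|+\lambda_0$ and $I=\{j:|\xi_j|_*>\lambda-\Delta\}$. By (a) and (8),
$$\#I\le C(|\tilde v_\lambda|^2/\Delta^2+L)\lesssim n\rho^2.\tag{13}$$
Form $\tilde\Psi$ from $\Psi_\lambda$ by replacing $P_ng_h$ with the quadratic form in the first part of (7), and $\|W^*+W\|_1-\|W^*\|_1$ with $\mathrm{pen}(\vartheta)$. The second replacement is exact for small $\vartheta$. The minimizer of $\tilde\Psi$ is $\bar h=(\bar\vartheta,\tilde v_\lambda)$, with $|\bar\vartheta-\lambda\dot\theta|\le C|\xi_0|$. By strong convexity and the definition of $I$,
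$$\tilde\Psi(h)-\tilde\Psi(\bar h)\ge c\,\Omega(h),\qquad\Omega(h)=|h-\bar h|^2+\Delta\sum_{j\notin I}\|v_j\|_1.$$
On the convex set $\{\Omega\le\rho^2\}$ we have $|h|\le C\rho$ and, by (13), $\|h\|_1\lesssim\sqrt n\rho^2$. On this set, (d) and (7) give
$$|\Psi_\lambda-\tilde\Psi|\lesssim n^{1/4}\rho^3\lesssim n^{-1/20}\rho^2.$$
Thus $\Psi_\lambda>\Psi_\lambda(\bar h)$ on the boundary of the set. By convexity $\hat h_\lambda$ lies inside it, and then $\Omega(\hat h_\lambda)\lesssim n^{-1/20}\rho^2$. This proves (ii).

*(iii)* Suppose first that $\lambda\ge\lambda_0$. Then $\tilde v_\lambda=\hat v_\lambda=0$ and $\lambda>n^{-3/10}$, and $\hat\theta_\lambda$ is bounded by (12). Consider any sequence of such samples and penalties with $n\to\infty$. If $\lambda\to0$, then (11) shows that $\lambda^{-2}\Psi_\lambda(\lambda\vartheta,0)$ converges to the convex function that defines $\dot\theta$. Hence $\hat\vartheta_\lambda/\lambda\to\dot\theta$. If $\lambda$ has a positive limit, every limit point of $\hat\theta_\lambda$ minimizes the population criterion at that limit. By Assumption C, the distance from $\hat\theta_\lambda$ to the line $\mathbb R\theta^*$ is therefore at least $c\lambda$, uniformly. Now (3) gives $e(\hat\theta_\lambda)\ge c\lambda^2$.

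Suppose next that $\lambda<\lambda_0$, and put $m=\min\{m(\lambda),nk\}$. Since $|\tilde v_\lambda|\ge n^{-3/10}/2$, (8) gives $m\gtrsim n^{2/5}$. We first construct a point at which $\Psi_\lambda$ is small.

Let $m'=\lfloor mL^{-C_1}\rfloor$ and $\alpha=\Delta L^{-C_1}$, for a large absolute constant $C_1$. By (a), there are $m'$ indices $j$ for which $d_j^T\xi_j>\lambda+\Delta$ for some $d_j\in\pm\mathcal D$. Let $v^\circ$ have columns $\alpha d_j$ at these indices and zero columns elsewhere. Put $\epsilon=C\alpha\sqrt{m'L}$. By (b), the $m'$ largest of the numbers $|v^\circ Z_i|$ have sum of squares at most $m'\epsilon^2$. Their sum is thus at most $m'\epsilon$, and all the others are at most $\epsilon$. By (c),
$$P_ng_{(0,v^\circ)}\le\epsilon P_n\omega(\epsilon)+Cm'\epsilon/n\lesssim\alpha^2m'+\alpha m'^{3/2}/n.$$
The hidden factor here does not depend on $C_1$, so the left side is at most $\alpha m'\Delta/2$ when $C_1$ is large. Hence $\Psi_\lambda(\hat h_\lambda)\le\Psi_\lambda(0,v^\circ)\le-\alpha m'\Delta/2$.

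On the other hand, $g_h\ge0$, and at most $m$ nonzero columns of $\hat v_\lambda$ have $|\xi_j|_*>\lambda$. Therefore
$$m/n\lesssim-\Psi_\lambda(\hat h_\lambda)\lesssim\sqrt{m/n}\,|\hat v_\lambda|+n^{-1/2}|\hat\vartheta_\lambda|.\tag{14}$$
Also, $\Psi_\lambda(\hat h_\lambda)\le0$, the Lipschitz property of $V$, and (b) give
$$P_n(V_{\hat\theta_\lambda}-V_{\theta^*})\le C\lambda_0|\hat\vartheta_\lambda|+C\sqrt L\,|\hat v_\lambda|.$$
By (12), $\min(|\hat\vartheta_\lambda|^2,|\hat\vartheta_\lambda|)\lesssim|\hat v_\lambda|+n^{-1}$. If $|\hat\vartheta_\lambda|\ge1$, this yields $|\hat v_\lambda|\gtrsim|\hat\vartheta_\lambda|$. Otherwise, substitution in (14) yields $|\hat v_\lambda|\gtrsim\min(\sqrt{m/n},\,m^2/n)$. In both cases,
$$|\hat v_\lambda|\gtrsim n^{-3/10}(1+|\hat\theta_\lambda|).\tag{15}$$

Finally, let $\Pi$ be the projection orthogonal to $\theta^*$. It is injective on $H$, so $E|\Pi(\theta+vZ)|^2\ge c|v|^2$ for every $(\theta,v)$. By the Paley–Zygmund and Chebyshev inequalities, the events $|\Pi(\theta+vZ)|\ge c|v|$ and $|\theta+vZ|\le|\theta|+C|v|$ occur together with probability at least $c$. Thus (3) implies $e(\theta,v)\ge c|v|^2/(|\theta|^2+|v|^2)$, and (15) completes the proof. □

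We next parametrize the path. Put $r=N^{-1/3}$, so that $\nu=nr^2$, and let $a_n=|\tilde v_0|_A^2/r^2$. For $x\ge0$, set $\Gamma_n(x)=(\sqrt x\,\dot\theta,0)$. For $-a_n\le x<0$, set $\Gamma_n(x)=(0,\tilde v_\lambda/r)$, where $\lambda\ge0$ satisfies $|\tilde v_\lambda|_A^2=r^2|x|$. By (9) this is well defined, and
$$|\Gamma_n(x)-\Gamma_n(x')|^2\le C|x-x'|.\tag{16}$$
For negative $x$ we identify $\Gamma_n(x)$ with its $k\times p$ component. Define $x(\lambda)$ to be $\lambda^2/r^2$ if $\lambda\ge\lambda_0$, and $-|\tilde v_\lambda|_A^2/r^2$ otherwise, rounded toward zero to a multiple of $1/N$.

When $p/\nu\to\infty$, let $\tau>0$ solve $2p\bar\Phi(\tau)=\nu\tau^2$. Then $\tau^2\sim2\log(p/\nu)$. Put
$$\lambda(y)=\sigma n^{-1/2}(\tau+y/\tau).$$

**Lemma 2** *Suppose that $\mathrm{tr}(A^{-1}S)\,p/\nu\to a\in[0,\infty]$. Then $a_n\to a$ in probability. For $x,x'\in(-a,0)$, the matrix $\Gamma_n(x)\Gamma_n(x')^T$ converges in probability to a nonrandom limit. If $a=\infty$, this limit is (5), and for each fixed $y$, in probability,*
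$$x(\lambda(y))\to-2\sigma^2e^{-y}\sum_{d\in\mathcal D^*}(d^TAd)^{-1},\qquad\frac{m(\lambda(y))}{\nu\tau^2}\to e^{-y}\,\#\mathcal D^*.\tag{17}$$

For finite $a$, give $\zeta$ the limiting covariance of Lemma 2, extended to $x=-a$ by continuity, and define $M$ by (6) on $[-a,\infty)$. For $a=\infty$ the domain is the whole line.

**Lemma 3** *The process $M$ has an almost surely unique minimizer $T_a$, and $P(T_a=0)=0$. If $a>0$, then $0<P(T_a>0)<1$.*

**Theorem 4** *In the setting of Theorem 2 and Lemma 2, $\hat\lambda$ is near with probability tending to one, and $x(\hat\lambda)$ converges in distribution to $T_a$.*

**Proof of Theorem 4:** Condition on the training sample. Write $l(h)=l_{\theta^*+\vartheta,v}$, let $P_N'$ be the validation average, and put
$$M_n(\lambda)=r^{-2}P_N'\{l(\hat h_\lambda)-l(0)\}.$$

Scale invariance and Assumption B give $E|l_\theta-l_{\theta^*}|\le Ce(\theta)^{1/2}$. By Jensen's inequality, the same bound holds for $(\theta,v)$. Bernstein's inequality and a union bound show that, with probability tending to one, each $r^2M_n(\lambda)$ differs from its mean $e=e(\hat\theta_\lambda,\hat v_\lambda)$ by at most $Ce^{1/4}(L/N)^{1/2}+CL/N$. For far $\lambda$ this is at most $e/2$, by Theorem 1(iii). Hence the minimum of $M_n$ over far values tends to infinity in probability.

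For near $\lambda$, write $x=x(\lambda)$. Since $r\ge n^{-7/15}$, Theorem 1(ii) and (16) give
$$|\hat h_\lambda/r-\Gamma_n(x)|\lesssim n^{-1/40}(1+|x|^{1/2}).\tag{18}$$
Conditioning on $Z$, and using its sub-Gaussian tails, gives
$$P|l(h)-l(h')|\le C(|h-h'|+n^{-2})\quad\text{for }|h|,|h'|\le Cn^{-3/10}.\tag{19}$$
For multiples $x$ of $1/N$ with $x\ge-a_n$ and $r^2|x|\le Cn^{-3/5}$, define
$$G_n(x)=r^{-2}(P_N'-P)\{l(r\Gamma_n(x))-l(0)\}.$$
Apply Bernstein's inequality to $l(\hat h_\lambda)-l(r\Gamma_n(x))$, using (18), (19) and a union bound over $\Lambda$. Its centered validation average, multiplied by $r^{-2}$, is $\lesssim n^{-1/80}(1+|x|)$ in absolute value. Together with (7), this shows that, uniformly over near $\lambda$,
$$M_n(\lambda)=\bar Q(\Gamma_n(x))+G_n(x)+o_P(1)(1+|x|).\tag{20}$$
By (3), $Q(\vartheta)\ge c|\Pi\vartheta|^2$. Assumption C therefore gives $c|x|\le\bar Q(\Gamma_n(x))\le C|x|$.

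For distinct lattice points, Rosenthal's inequality with (16) and (19) gives
$$E|G_n(x)-G_n(x')|^8\le C\big(|x-x'|^2+N^{-2}|x-x'|^{1/2}\big)\le C|x-x'|^2.$$
By Kolmogorov's chaining argument, $G_n$ is asymptotically equicontinuous on bounded sets, and $E\max_{|x|\le z}|G_n(x)|^8\le Cz^2$. The probability that $|G_n(x)|>c|x|/2$ somewhere in $2^i\le|x|\le2^{i+1}$ is thus $O(2^{-6i})$. Since $M_n=o_P(1)$ at the first grid point above $\lambda_0$, summing over $i$ shows that $\hat\lambda$ is near with probability tending to one and that $x(\hat\lambda)=O_P(1)$.

It remains to identify the limit on bounded sets. For $x<0$, each column of $\Gamma_n(x)$ has norm at most $C\lambda_0/r\to0$. By Lemma 2 and Lindeberg's theorem, the vectors $\Gamma_n(x)Z$ converge jointly in distribution to $\zeta(x)$, with bounded moments. The convergence in (4) is locally uniform, by the Lipschitz bound in Assumption B. Hence, with fixed $x,x'$ rounded to the lattice,
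$$\bar Q(\Gamma_n(x))\to EQ(\Gamma(x)),\qquad\mathrm{Var}\{G_n(x)-G_n(x')\}\to ED(\Gamma(x)-\Gamma(x')).$$
The summands of $G_n$ are bounded by $2r$. Its finite-dimensional distributions therefore converge to those of a centered Gaussian process $G$ as in (6). The moment bound above gives a continuous version of $G$.

By (13) and the Lipschitz dependence of each column on $\lambda$, we have $|\tilde v_\lambda-\tilde v_{\lambda-1/n}|\lesssim n^{-1/2}\rho$ for near $\lambda$. Thus the values $x(\lambda)$ become dense in every bounded part of the domain of $M$. The conclusion follows from (20), Lemma 3 and the continuous mapping theorem for minimizers. □

**Proof of Theorem 2:** By passing to subsequences, we may assume the condition of Lemma 2. Since $\hat\lambda$ is near with probability tending to one, $\hat\theta_{\hat\lambda}\to\theta^*$ in probability. So all relevant variables are selected with probability tending to one.

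Fix $\epsilon>0$. Outside an event of vanishing probability, $x(\hat\lambda)>\epsilon$ implies $\hat m=0$ by Theorem 1(i), and $x(\hat\lambda)<-\epsilon$ implies $\hat m>0$ by (18). As $T_a$ has no atom at zero, the probability of exact selection tends to $P(T_a>0)$. This equals one if $a=0$, lies in $(0,1)$ if $a>0$, and equals $\pi$ if $a=\infty$. This proves (i) and the first statement of (ii).

By (8), for every $z>0$,
$$\hat m\ge m(\hat\lambda+z)-C|\hat v_{\hat\lambda}-\tilde v_{\hat\lambda}|^2/z^2.\tag{21}$$
Let $a=\infty$. By (17) and monotonicity, there is a fixed $y=y(\epsilon)$ such that $x(\hat\lambda)<-\epsilon$ implies $\hat\lambda\le\lambda(y)$, outside an event of vanishing probability. Take $z=\sigma/(\tau\sqrt n)$ in (21). Then (17) and (18) give $\hat m\ge\{e^{-y-1}-o_P(1)\}\nu\tau^2$. Letting $\epsilon\downarrow0$ completes (ii).

Finally, (7) and (18) give $r^{-2}e(\hat\theta_{\hat\lambda},\hat v_{\hat\lambda})=\bar Q(\Gamma_n(x(\hat\lambda)))+o_P(1)$. The first term on the right lies between constant multiples of $|x(\hat\lambda)|$. At the first grid point above $\lambda_0$, Theorem 1(ii) and (7) give $e\lesssim n^{-1}$. This proves (iii). □

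**Proof of Corollary 1:** Both $\min M_n$ and the value of $M_n$ at the grid point closest to $r$ are $O_P(1)$. With probability tending to one, the chosen penalty is therefore at least $r/2>\lambda_0$, and no redundant variable is selected. By Hoeffding's inequality over $\Lambda$, the chosen classifier has excess error $o_P(1)$. By (3), its direction converges to that of $\theta^*$, so all relevant variables are selected. □

**Proof of Theorem 3:** Apply the preceding results to each fold, with $N=n/K$ and training size $n'=n-N$. The change of grid spacing by a constant factor affects none of the proofs. The cross-validation criterion is the sum of the $K$ processes $M_n$.

Each of these processes is bounded below by $-O_P(1)$, and is large when $\lambda$ is far or $|x(\lambda)|$ is large. Hence, with probability tending to one, $\hat\lambda$ is near for every fold, and the $K$ values of $x(\hat\lambda)$ are $O_P(1)$. They agree up to $o_P(1)$. This is immediate when $a=0$, and it follows from (17) and monotonicity when $a=\infty$.

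We claim that the $K$ processes $G_n$ are asymptotically independent. When $a=0$ this holds because $\Gamma_n(x)$ is nonrandom for $x\ge0$. When $a=\infty$, let $\mathcal B$ be the set of observations with
$$\big|f_Y^*(X)-\max_{c\ne Y}f_c^*(X)\big|\le n^{-1/4}.$$
The Lipschitz bound in Assumption B, applied to shifts of the intercept, gives $P(\mathcal B)\le Cn^{-1/4}$. Draw independent samples $(O_i')$ from $P$ and $(O_i'')$ from $P(\cdot\mid\mathcal B^c)$. Take the $i$th observation to be $O_i'$ if $O_i'\in\mathcal B$, and $O_i''$ otherwise. The resulting sample has the correct distribution.

Replace each training set by the corresponding $O_i''$. This alters $O_P(n^{3/4})$ observations, chosen without reference to $Z$. So the scores change by $\lesssim n^{-5/8}$, uniformly in $j$, which is less than $\Delta$. By (13), for fixed $y$ the matrix $\tilde v_{\lambda(y)}$ changes by $o_P(r)$. Both versions of this matrix are independent of the fold being validated. By (19), the corresponding value of $G_n$ changes by $o_P(1)$.

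At finitely many fixed points of the curve, the perturbations of $f^*$ are $\lesssim r$ at all validation observations, with probability tending to one. Observations outside $\mathcal B$ then contribute nothing to the differences in error counts. We may therefore validate on the $O_i'$. Given $(O_i'')$, the resulting $K$ vectors are independent, and each has the same nonrandom Gaussian limit law. This proves the claim.

The limiting criterion is distributed as $K\,EQ(\Gamma(x))+\sqrt K\,G(x)$. For $a\in\{0,\infty\}$ and $z>0$, we have $EQ(\Gamma(zx))=zEQ(\Gamma(x))$, and $G(z\,\cdot)$ is distributed as $z^{1/4}G$. Its minimizer is thus distributed as $K^{-2/3}T_a$.

Now apply Theorem 1 to the whole sample. It holds simultaneously on $\Lambda$, so it applies at $\hat\lambda$. If $x(\hat\lambda)>\epsilon$, then $\hat\lambda$ is of order $n^{-1/3}$ and selection is exact, outside an event of vanishing probability. This proves (i).

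If $x(\hat\lambda)<-\epsilon$, then $\hat\lambda=\lambda(y)$ with $y=O_P(1)$, where $\lambda(\cdot)$ is computed for the training size $n'$. Therefore
$$\frac{n\hat\lambda^2}{2\sigma^2}=(1+o_P(1))\frac K{K-1}\log\frac p{n^{1/3}}.$$
When $\gamma>K/3$, the right side exceeds $(1+c)\log p$. By (10), the whole sample then has $m(\hat\lambda-\Delta)=0$, and Theorem 1(i) and (ii) prove (iii).

When $1/3<\gamma<K/3$, (10) and monotonicity show that $m(\hat\lambda)$ and $m(\hat\lambda+\Delta)$ are both $n^{\kappa+o_P(1)}$ for the whole sample. Since $\kappa<1/3$, $\hat\lambda$ is near. Theorem 1(ii) and (21), with $z=\Delta$, give $\hat m\ge n^{\kappa-o_P(1)}$. Letting $\epsilon\downarrow0$ proves (ii). □

We turn to the lemmas.

**Proof of Lemma 1:** The first two statements in (a) follow from Chebyshev's inequality and from a sub-Gaussian union bound. For $\lambda\le\lambda_0$, (10) shows that the conditional probability of $|\xi_j|_*>\lambda-\Delta$ is at most $C$ times that of $|\xi_j|_*>\lambda+\Delta$. Here we use that $n\lambda_0\Delta$ is bounded. Bernstein's inequality for binomial counts and a union bound over $\Lambda$ give the third statement. It is trivial for $\lambda>\lambda_0$.

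For (b), note that $P(\|X\|_\infty>L)\le Cpe^{-cL^2}$. An $m\times m$ matrix with independent centered sub-Gaussian entries has norm at most $C(\sqrt m+z)$ with probability at least $1-2e^{-z^2}$. There are at most $e^{mL}$ maximal submatrices to consider for each $m$, so a union bound applies.

Part (c) follows from Markov's inequality at the $O(\log n)$ dyadic values of $\epsilon$ in $[1/n,1]$, since $\omega$ is bounded and increasing.

For (d), we may restrict to $\|X\|_\infty\le L$, since the complement contributes negligibly. There $|f_h(X)|\le BL$, and $g_h$ is an $\omega(BL)$-Lipschitz function of $f_h(X)$. The contraction inequality of Maurer (2016) states that, if $|\phi_i(h)-\phi_i(h')|\le|F_i(h)-F_i(h')|$ for vector-valued $F_i$, then
$$E\sup_h\sum_i\varepsilon_i\phi_i(h)\le\sqrt2\,E\sup_h\sum_{i,c}\varepsilon_{ic}F_{i,c}(h),$$
where the $\varepsilon$'s are independent random signs. Symmetrize, and take $F_i(h)=\omega_i(BL)f_h(X_i)$. By $L_1$–$L_\infty$ duality, the expected supremum in (d) is at most
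$$CBL^{3/2}\{E\omega(BL)^2/n\}^{1/2}\lesssim n^{-1/2}B^{3/2}.$$
Markov's inequality at dyadic values of $B$ finishes the proof. □

**Proof of Lemma 2:** The case $a=0$ follows from $Ea_n\le Cp/\nu$.

Let $0<a<\infty$. The vectors $\sqrt n\xi_j$ are conditionally i.i.d., have bounded moments, and are asymptotically $N(0,S)$. At $\lambda=t/\sqrt n$, we have $\sqrt n\,\tilde v_{\lambda,j}=F_t(\sqrt n\xi_j)$ for a fixed Lipschitz map $F_t$. By the law of large numbers,
$$r^{-2}\tilde v_{t/\sqrt n}\,\tilde v_{t'/\sqrt n}^T\to\lim(p/\nu)\,EF_t(\eta)F_{t'}(\eta)^T,\qquad\eta\sim N(0,S).$$
As $t$ runs from $0$ to $\infty$, the limit of $r^{-2}|\tilde v_{t/\sqrt n}|_A^2$ decreases continuously from $a$ to $0$. Inequality (16) transfers the convergence to fixed $x$ and $x'$.

Let $a=\infty$. For $d\in\mathcal D^*$, define $y_{jd}$ by $|d^T\xi_j|=\lambda(y_{jd})$. For fixed $y$, (10) shows that the number of $j$ with $y_{jd}>y$ is $\{e^{-y}+o_P(1)\}\nu\tau^2$. For a direction $t$ with $t^TSt<\sigma^2$, the number of $j$ with $|t^T\xi_j|>\lambda(y)$ is $o_P(\nu\tau^2)$. This applies to each $d\notin\mathcal D^*$. It also applies to $(d\pm d')/2$ for distinct $d,d'\in\mathcal D$, because $S$ is positive definite. Hence only $o_P(\nu\tau^2)$ scores exceed any fixed level $\lambda(y)$ in two directions.

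Next, $\bar\Phi(\tau+z/\tau)\le e^{-z}\bar\Phi(\tau)$ for $z\ge0$. By (8), (10) and Lemma 1(a), the contribution to $r^{-2}|\tilde v_{\lambda(y)}|^2$ of scores above $\lambda(z)$ is negligible as $n\to\infty$ and then $z\to\infty$. For all but $o_P(\nu\tau^2)$ of the other nonzero columns, the optimality conditions are met by
$$\tilde v_{\lambda(y),j}=\mathrm{sign}(d^T\xi_j)\,\frac{\sigma[y_{jd}-y]_+}{\tau\sqrt n\;d^TAd}\,d$$
for a single $d\in\mathcal D^*$. Since $\int[z-y]_+[z-y']_+e^{-z}dz=e^{-\max(y,y')}(2+|y-y'|)$, we obtain
$$r^{-2}\tilde v_{\lambda(y)}\tilde v_{\lambda(y')}^T\to\sigma^2e^{-\max(y,y')}(2+|y-y'|)\sum_{d\in\mathcal D^*}\frac{dd^T}{(d^TAd)^2}.$$
This proves (17) and shows that $a_n\to\infty$. Changing from $y$ to $x$, with the help of (16), gives (5). □

**Proof of Lemma 3:** Put $\delta(x,x')=ED(\Gamma(x)-\Gamma(x'))$. The symmetry of $\zeta$ and the triangle inequality give
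$$\delta(x,x')\ge E\max\{D(\Gamma(x)),D(\Gamma(x'))\}\quad\text{for }x\le0\le x'.\tag{22}$$
Now $D(\dot\theta)>0$, $D$ is a norm on $H$, and $E\zeta(x)^TA\zeta(x)=|x|$. Therefore $\delta(x,x')>0$ whenever $x\ne x'$.

The maximal inequality in the proof of Theorem 4 also holds for $G$, and shows that $M(x)\to\infty$ as $|x|\to\infty$. A continuous Gaussian process on a $\sigma$-compact metric space, all of whose increments have positive variance, almost surely has at most one minimizer (Kim and Pollard 1990, Lemma 2.6). Thus $T_a$ exists and is unique. For $t\ge0$, the process $M(t^2)$ is a parabola plus a nonzero multiple of Brownian motion. It takes negative values almost surely, so $T_a\ne0$.

Let $a>0$. Fix $x_-\in(-a,0)$ and $x_+>0$, and put
$$\eta=G(x_+)-G(x_-),\qquad\chi(x)=\frac{\delta(x,x_-)-\delta(x,x_+)}{2\delta(x_-,x_+)}.$$
Gaussian regression gives $M(x)=M'(x)+\eta\{\chi(x)-\chi(0)\}$, where $M'$ is independent of $\eta$. Since $|\chi|\le1/2$, the process $M'$ is bounded below almost surely.

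We have $\chi(x_\pm)=\pm1/2$. By (22) and the triangle inequality,
$$\sup_{x\le0}\chi(x)\le\frac{\delta(0,x_-)}{2\delta(x_-,x_+)}<\frac12,\qquad\inf_{x\ge0}\chi(x)\ge-\frac{\delta(0,x_+)}{2\delta(x_-,x_+)}>-\frac12.$$
The strict inequalities follow from (22), because $D(\zeta(x_-))$ falls on each side of $D(\Gamma(x_+))$ with positive probability. Given $M'$, a sufficiently negative $\eta$ thus forces $T_a>0$, and a sufficiently positive $\eta$ forces $T_a<0$. Both events have positive probability. □

**Proof of Proposition 1:** Let $\theta^B$ be the coefficients of the centered log posterior probabilities. These functions are affine, and their slope matrix has rank $k-1$. For the deviance, $\theta^*=\theta^B$.

In case (b), change coordinates so that $\Sigma$ is the identity and the means form a regular simplex centered at zero. The risk is invariant under permutations of the classes, combined with the corresponding isometries. It is also invariant under negation of the coordinates orthogonal to the simplex. Averaging any $\theta$ over this group gives a multiple of $\theta^B$ with no larger risk. The function $R(t\theta^B)$ has a negative derivative at zero and tends to infinity with $t$. So in both cases we may take $\theta^*=\theta^B/\beta$ for some $\beta>0$.

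For $\theta$ near $\theta^*$, the vector $f_\theta(X)$ given $Y$ is a nondegenerate normal vector in $H$. Hence $R$ and $e$ are smooth near $\theta^*$. The bound on $E\omega(\epsilon)$ holds because the gradient of the loss is either Lipschitz or locally constant off finitely many hyperplanes.

The Hessian $J$ is clearly positive definite for the deviance. For a hinge loss, $\langle\vartheta,J\vartheta\rangle$ is a sum of integrals, with positive weights, over the kink hyperplanes. Each integrand is the squared change in the argument of the hinge. Suppose that the sum vanishes. For the first loss in (2), each $f_{\vartheta,a}-f_{\vartheta,b}$ then vanishes on two parallel hyperplanes, so $\vartheta=0$. For the second loss, $f_{\vartheta,c}=\alpha_c(1+f_c^*)$ for some constants $\alpha_c$. The zero-sum constraint forces the $\alpha_c$ to be equal and to sum to zero, so again $\vartheta=0$. Finally, if $t^TSt=0$ for some $t\in H$, then the loss is constant in the direction $t$, and so $t=0$. This verifies Assumption A.

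Two rules near $\theta^*$ disagree only where some pairwise difference of coordinates changes sign. This event has probability $O(|\theta-\theta'|)$. Let $\varphi_c$ be $P(Y=c)$ times the density of $U$ in class $c$, and let $w_c^*$ be the rows of $W^*$. Let $F_{ab}$ be the Bayes boundary between classes $a$ and $b$. It has nonempty interior in its hyperplane. Give it the measure $\mu_{ab}$ with surface density $\varphi_a/|w_a^*-w_b^*|$.

For perturbations of order $t$, the region where three classes compete has probability $O(t^2)$ and contributes $O(t^3)$ to $e$. Elsewhere, integrate across $F_{ab}$, using $\varphi_a/\varphi_b=\exp\{\beta(f_a^*-f_b^*)\}$. This gives (4) and the expansion in (3), with
$$Q(\vartheta)=\frac\beta2\sum_{a<b}\int(f_{\vartheta,a}-f_{\vartheta,b})^2d\mu_{ab},\qquad D(\vartheta)=2\sum_{a<b}\int|f_{\vartheta,a}-f_{\vartheta,b}|\,d\mu_{ab}.\tag{23}$$
Either expression vanishes only if each $f_{\vartheta,a}-f_{\vartheta,b}$ is a multiple of $f_a^*-f_b^*$. Since $f_a^*-f_b^*$ and $f_b^*-f_c^*$ are linearly independent for distinct $a,b,c$, all these multiples are equal. Thus $\vartheta\in\mathbb R\theta^*$.

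This gives the inequality in (3) near the direction of $\theta^*$. If unit vectors $\theta_i\to\theta$ satisfy $e(\theta_i)\to0$, then the Bayes class maximizes $f_\theta$ almost everywhere. So $f_{\theta,a}=f_{\theta,b}$ on every $F_{ab}$, and $\theta=\theta^*/|\theta^*|$. Compactness of the unit sphere completes the verification of Assumption B.

For two equally likely classes, move the origin to $(\mu_1+\mu_2)/2$, which does not affect the penalty. Write $f_1(u)=-f_2(u)=b+w^Tu$. At $b=0$, the risk depends only on $w^T(\mu_1-\mu_2)$ and $w^T\Sigma w$. Its gradient in $w$ is therefore parallel to $\mu_1-\mu_2$ along the ray through $\theta^*$, and so is the slope part of $J\theta^*$. The slope part of $J\dot\theta$ is a nonzero multiple of $\mathrm{sign}(w^*)$. Thus $\dot\theta\in\mathbb R\theta^*$ forces all coordinates of $\mu_1-\mu_2$ to have the same absolute value. □

**Proof of Corollary 2:** Keep the origin at the midpoint of the means. The risk and the penalty are even in $b$, so $\theta^*$ and $\dot\theta$ have zero intercept. The measure $\mu_{12}$ is proportional to a centered normal distribution on the Bayes hyperplane. Let $U^\circ$ have this distribution, independently of $\zeta$.

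The first coordinates of $f_{\Gamma(x)}(U^\circ)$ form a centered Gaussian process in $x$, and its two branches are independent. Reparametrize it by its standard deviation $t$, given the sign of $x$. By (5), its covariance is then $\chi_0$. By (23), $M$ becomes $c_1t^2+c_2G_0(t)$ for some $c_1,c_2>0$. Since $G_0(z\,\cdot)$ is distributed as $\sqrt z\,G_0$, the law of the sign of the minimizer does not depend on $c_1$ or $c_2$. Hence $\pi=\pi_0$, which is positive by Lemma 3.

For the upper bound, replace $\chi_0(t,t')$ by $tt'$ when $t,t'<0$. The resulting process is Lévy's Brownian motion on two orthogonal rays. After $t^2$ is added, its minimizer is positive with probability $1/2$, by symmetry. Since $1+\log z\le z$, the replacement can only increase covariances between points of the negative branch. It leaves all variances and all other covariances unchanged.

Restrict both processes to a finite grid, and condition on the positive branch. The conditional means and variances on the negative branch agree, and the conditional covariances are ordered in the same way. By Slepian's inequality, the probability that the negative branch stays above the minimum of the positive branch is no larger for $t^2+G_0(t)$ than for the comparison process. Refining the grid gives $\pi_0\le1/2$. □
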